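\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}

\renewcommand\a{\bm{a}}
\renewcommand\b{\bm{b}}
\renewcommand\v{\bm{v}}
\newcommand\x{\bm{x}}
\newcommand\y{\bm{y}}
\newcommand\z{\bm{z}}
\newcommand\bmu{\bm{\mu}}
\newcommand{\LF}{\mathrm{LF}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Re-embedding data to recover the density cluster tree\\ by sum-of-norms clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a re-embedding by leapfrog distances enables unweighted sum-of-norms (SON) clustering to recover the entire tree of high-density clusters. This holds for every continuous density on $\R^d$, $d\ge2$, that vanishes at infinity, with no assumption on the number, shape or separation of the clusters. The leapfrog (or Fermat) distance is the shortest-path distance in which a hop costs the $p$th power of its length, and we determine exactly which exponents work. With $n$ samples, the method is consistent for all such densities if and only if $p\to\infty$ and $\liminf \kappa n^{1/p}/\log n\ge1$, where $\kappa$ is the critical mean degree of continuum percolation. Thus there is a sharp transition at $p\sim\log n/\log\log n$ in every dimension $d\ge2$. Below it, the SON parameter corresponds to a density level by an explicit formula. Above it, we find the critical depth that a valley must have to be detected. We also obtain recovery of Gaussian mixtures in $\R^d$, even for $p=2$, at a separation of order $\sqrt{\log(1/w)}$ in the smallest weight $w$. SON clustering alone can require order $1/w$.
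\end{abstract}

\section{Introduction}

Suppose that points $\a_1,\ldots,\a_n\in\R^d$ are drawn independently from a density $f$. The classical statistical definition of a cluster, due to Hartigan~\cite{hartigan}, is a connected component of a set $\{f\ge t\}$. As the level $t$ decreases, these components grow and merge, forming the \emph{density cluster tree} of $f$.

Sum-of-norms (SON) clustering \cite{pelckmans,hocking,lindsten} also produces a tree. Given coordinates $\b_1,\ldots,\b_n$ for the data, one solves the convex problem
\begin{equation}
\min_{\x_1,\ldots,\x_n}\ \frac12\sum_{i=1}^n\norm{\x_i-\b_i}^2+\lambda\sum_{1\le i<j\le n}\norm{\x_i-\x_j}
\label{eq:son}
\end{equation}
and groups together indices whose optimizers coincide. Chiquet et al.~\cite{chiquet} proved that the resulting partitions are nested as $\lambda$ increases.

In the original coordinates $\b_i=\a_i$, the two trees do not agree. Nguyen and Mamitsuka~\cite{nguyen} showed that SON clusters are always convex, and Dunlap and Mourrat~\cite{dm1} showed that even two disjoint balls may not be resolved. The guarantee of Jiang et al.~\cite{jvz} for Gaussian mixtures needs widely separated means. In one dimension, Radchenko and Mukherjee~\cite{radchenko} proved convergence to a population tree, but that tree is defined by the convex criterion itself. Weighted versions of \eqref{eq:son} recover disjoint supports \cite{dm2} and trees encoded in the weights \cite{chi}, but the theorem of Chiquet et al.\ does not extend to general weights.

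Jiang, Tan and Vavasis~\cite{jtv} proposed to keep \eqref{eq:son} and change the coordinates. They compute \emph{leapfrog distances}, which are shortest-path distances with squared Euclidean hop costs, and convert them to new points $\b_i$. They prove recovery when the clusters have disjoint supports, and for sufficiently separated Gaussians on the line. They conjecture an extension to Gaussians in higher dimensions, and they ask for exact conditions for recovery.

This paper determines how far their idea reaches. We let a hop cost the $p$th power of its length, and we use distances to basepoints as coordinates, a variant suggested in the conclusion of \cite{jtv}. Our main result, Theorem~\ref{thm:main}, says that for $d\ge2$ the SON tree converges to the density cluster tree of every continuous density vanishing at infinity \emph{if and only if} the exponent $p=p_n$ satisfies
\begin{equation}
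p_n\to\infty\qquad\text{and}\qquad \liminf_{n\to\infty}\frac{\kappa\, n^{1/p_n}}{\log n}\ge1 .
\label{eq:window}
\end{equation}
Here $\kappa$ is the critical mean degree of continuum percolation in $\R^d$. The second condition can be written as $p_n\le\log n/(\log\log n-\log\kappa-o(1))$. For example, $p_n=\sqrt{\log n}$ works for all densities and all $d\ge2$. No density estimate, bandwidth or number of neighbors is needed.

Section~\ref{sec:LF} defines the distance, and Sections~\ref{sec:lower} and~\ref{sec:upper} bound it from below and above with constants that do not depend on $p$. Section~\ref{sec:coord} constructs the new coordinates, and Section~\ref{sec:b} states their properties. Section~\ref{sec:recovery} contains the recovery theorems, including the application to Gaussian mixtures. Section~\ref{sec:conc} lists what remains open. The proofs are in the appendices.

We end the introduction with the closest work outside convex clustering. The leapfrog distance is also known as Euclidean first-passage time \cite{hn}, power-weighted shortest-path distance \cite{hdh,lmm}, and sample Fermat distance \cite{gjs}. Its scaling limit for fixed $p$ is established in \cite{hn,hdh,gjs}. Chazal et al.~\cite{chazal} showed that a given finite family of high-density clusters is separated by this distance once a fixed $p$ exceeds a value depending on the family. They also studied the growth of fluctuations with $p$ and observed experimentally a window of good exponents. Condition \eqref{eq:window} locates both ends of such a window. The limit $p=\infty$ corresponds to single linkage, whose inconsistency for $d\ge2$ was explained through percolation by Hartigan~\cite{hartigan} and Penrose~\cite{penrose95}. Consistent estimators of the cluster tree based on density estimation are known \cite{cd,ebw}. To our knowledge, neither consistency of convex clustering for this tree nor a sharp condition on a growing exponent has been proved before.

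\section{From coordinates to distances: leapfrog distance with exponent $p$}
\label{sec:LF}

A \emph{path} is a finite sequence of samples $\z_0,\ldots,\z_k$. Its \emph{curve} is the polygonal line through these points, and its \emph{cost} is $\sum_j\norm{\z_j-\z_{j-1}}^p$, where $p=p_n\ge1$. The leapfrog distance $\LF(\x,\y)$ between two samples is the least cost of a path joining them. It is a metric, and $p=2$ is the case treated in \cite{jtv}.

Throughout, $d\ge2$ is fixed, and $f$ belongs to the class $\mathcal F$ of continuous probability densities on $\R^d$ that tend to $0$ at infinity. This class contains all nondegenerate Gaussian mixtures, and every distribution perturbed by spherical Gaussian noise, such as the noisy half-moons and circles. Each $f\in\mathcal F$ is uniformly continuous, and
\[
F_t:=\{\x:f(\x)\ge t\}
\]
is compact for $t>0$. For $\x\in F_t$, let $A_t(\x)$ be the connected component of $F_t$ containing $\x$. The \emph{merge height} $m(\x,\y)$ is the supremum of the levels $t>0$ at which $\x$ and $\y$ lie in one component of $F_t$, or $0$ if there is no such level.

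We write ``w.h.p.''\ for ``with probability tending to $1$ as $n\to\infty$.'' All estimates apply equally along a subsequence of sample sizes. The closed ball is $B(\x,r)$, and $\omega$ is the volume of $B(\bm 0,1)$.

Let $G(Y;r)$ be the graph on a point set $Y$ that joins points at distance at most $r$. There is a constant $\kappa=\kappa(d)\in(0,\infty)$ such that, for a Poisson process $H$ of intensity $\rho$, the graph $G(H;r)$ almost surely has an infinite component if $\omega\rho r^d>\kappa$ and has none if $\omega\rho r^d<\kappa$; see \cite{penrose}. Three scales are attached to a density level $t$:
\[
r_n(t):=\left(\frac{\kappa}{\omega nt}\right)^{1/d},\qquad
R_n(t):=\left(\frac{\log n}{\omega nt}\right)^{1/d},\qquad
\ell_n(t):=r_n(t)^{p-1}.
\]
In a region of density $t$, long journeys first become possible with hops of length $r_n(t)$. A journey of unit length then costs roughly $\ell_n(t)$. The most isolated sample in the region, however, needs a first hop of length about $R_n(t)$.

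With $\theta_n:=\kappa n^{1/p}/\log n$, the definitions give
\begin{equation}
\frac{\ell_n(s)}{\ell_n(t)}=\left(\frac ts\right)^{(p-1)/d},
\qquad
\frac{R_n(u)^p}{\ell_n(t)}=\left(\frac{\kappa}{\omega t}\right)^{1/d}\left(\frac{t}{u\theta_n}\right)^{p/d}.
\label{eq:ratios}
\end{equation}
These identities explain \eqref{eq:window}. When $p\to\infty$, the first shows that a short valley costs more than a long route at a higher level. When $\liminf\theta_n\ge1$, the second shows that isolated samples cost less than valleys.

\section{A lower bound on leapfrog distance across a valley}
\label{sec:lower}

Where $f$ is below $t$, hops of length $r_n(t)$ do not percolate. Hence a fixed fraction of any crossing must be covered by longer hops. This gives the following bound for an arbitrary sequence $p_n\ge1$ (see Appendix~\ref{app:lower} for the proof).

\begin{theorem}\label{thm:lower}
Let $0<s<t$.
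\begin{enumerate}[(a)]
\item There is $c>0$, depending only on $d$ and $t/s$, such that for each $\delta>0$ and bounded set $S$ the following holds w.h.p. Suppose that the curve of a path passes through a point $\v\in S$, that $f\le s$ on $B(\v,2\delta)$, and that an endpoint of the path lies outside this ball. Then the path costs at least $c\,\delta\,\ell_n(t)$.
\item There is $c'>0$, independent of $n$ and $p$, such that w.h.p.\ $\LF(\x,\y)\ge c'\ell_n(t)$ for all samples $\x\in F_t$ and $\y\notin A_s(\x)$.
\end{enumerate}
\end{theorem}

\section{An upper bound on leapfrog distance within a cluster}
\label{sec:upper}

The upper bound has to cover all pairs of samples, including the most isolated ones. This is where $\theta_n$ enters (see Appendix~\ref{app:upper} for the proof).

\begin{theorem}\label{thm:upper}
Let $\theta\in(0,1]$ satisfy $\liminf\theta_n\ge\theta$, and let $0<t<\theta u$.
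\begin{enumerate}[(a)]
\item There is $C$, depending only on $d$ and $u/t$, with the following property. If $f>u$ on a closed axis-parallel cube of side $\sigma$, then w.h.p.\ $\LF(\x,\y)\le C(1+\sigma)\ell_n(t)$ for all samples $\x,\y$ in the cube.
\item There is $C'$, independent of $n$ and $p$, such that w.h.p.\ $\LF(\x,\y)\le C'\ell_n(t)$ for all samples $\x\in F_u$ and $\y\in A_u(\x)$.
\end{enumerate}
\end{theorem}

\noindent{\bf Remark.} One may take $\theta=1$ under \eqref{eq:window}, and also when $p_n$ is bounded. It matters that both theorems use the same constant $\kappa$. Changing the hop length by a constant factor changes the cost exponentially in $p$, which would hide all shallow valleys.

\section{From distances to coordinates: basepoints}
\label{sec:coord}

Fix any sequence of integers $L=L_n\le n$ with $L_n\to\infty$, however slowly. We call $\a_1,\ldots,\a_L$ the \emph{basepoints} and define
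\begin{equation}
\b_i:=\frac1{\sqrt L}\big(\LF(\a_i,\a_1),\ldots,\LF(\a_i,\a_L)\big)\in\R^L .
\label{eq:b}
\end{equation}
This sampled form of the Fr\'echet embedding takes $L$ single-source shortest-path computations. It replaces the multidimensional scaling and spectral steps of \cite{jtv}. We use it because the triangle inequality gives
\begin{equation}
\norm{\b_i-\b_j}\le\LF(\a_i,\a_j),
\label{eq:lip}
\end{equation}
no matter how large the distances to the tails of $f$ are. Unless stated otherwise, SON clustering is from now on applied to \eqref{eq:b}.

\section{Properties of the new coordinates}
\label{sec:b}

The map \eqref{eq:b} may contract some distances severely. A valley, however, is seen by a positive fraction of the basepoints, so it survives the re-embedding (see Appendix~\ref{app:b} for the proof).

\begin{theorem}\label{thm:b}
Suppose $p_n\to\infty$. Let $\theta\in(0,1]$ satisfy $\liminf\theta_n\ge\theta$, and let $0<s<t<\theta u$. There is a sequence $\eps_n\to0$ such that w.h.p., for every $\a_i\in F_u$:
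\begin{enumerate}[(a)]
\item (Intracluster distance.) If $\a_j\in A_u(\a_i)$, then $\norm{\b_i-\b_j}\le\eps_n\ell_n(t)$.
\item (Intercluster distance.) If $\a_j\notin A_s(\a_i)$, then $\norm{\b_i-\b_j}\ge\ell_n(t)/\eps_n$.
\end{enumerate}
\end{theorem}

\section{Recovery of the cluster tree by sum-of-norms clustering}
\label{sec:recovery}

We use three known facts about \eqref{eq:son}, due to Chiquet et al.~\cite{chiquet} and Jiang et al.~\cite{jvz}; see also \cite[Theorem 6]{jtv}.

\begin{theorem}\label{thm:son}
For arbitrary points $\b_1,\ldots,\b_n$, the following hold.
\begin{enumerate}[(a)]
\item If $\norm{\b_i-\b_j}\le\lambda|I|$ for all $i,j$ in an index set $I$, then $I$ lies in one cluster.
\item If $\norm{\b_i-\b_j}>2n\lambda$, then $i$ and $j$ lie in different clusters.
\item If $\lambda\le\lambda'$, every cluster at $\lambda$ is contained in a cluster at $\lambda'$.
\end{enumerate}
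\end{theorem}

We identify a SON cluster with the corresponding set of samples $\a_i$. The \emph{SON tree} is the family of all clusters that occur for some $\lambda\ge0$. The remaining results of this section are proved in Appendix~\ref{app:recovery}.

\subsection{Recovery of the clusters at a given level}

The value of $\lambda$ that selects the density level $t$ is
\[
\lambda_n(t):=\frac{\ell_n(t)}n=\frac1n\left(\frac{\kappa}{\omega nt}\right)^{(p-1)/d}.
\]

\begin{theorem}\label{thm:level}
Suppose $p_n\to\infty$. Let $\theta\in(0,1]$ satisfy $\liminf\theta_n\ge\theta$, and let $0<s<t<\theta u$. Then w.h.p., for every $\a_i\in F_u$, the SON cluster of $\a_i$ at $\lambda_n(t)$ contains all samples in $A_u(\a_i)$ and no sample outside $A_s(\a_i)$.
\end{theorem}

Under \eqref{eq:window}, both $s$ and $u$ may be taken arbitrarily close to $t$. The components of $F_t$ then appear as the large SON clusters, and no other large clusters appear.

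\begin{corollary}\label{cor:large}
Assume \eqref{eq:window}. Suppose that $f$ is $C^1$, that $f(\a_1)$ has no atoms, and that $\nabla f\ne\bm0$ on $\{f=t\}$, where $t>0$. Let $A^1,\ldots,A^K$ be the components of $F_t$, and let $\eps>0$. Then w.h.p.\ there are $K$ distinct SON clusters at $\lambda_n(t)$, the $k$th of which differs from the set of samples in $A^k$ by at most $\eps n$ points. Every other cluster has at most $\eps n$ points.
\end{corollary}

\subsection{Exact condition for recovery of the tree}

Let $A\ne A'$ be components of some $F_u$, $u>0$. The SON tree \emph{separates} them if the smallest cluster containing all samples in $A$ is disjoint from the smallest cluster containing all samples in $A'$. (This is considered true if either set contains no sample.) The tree is \emph{Hartigan consistent} for $f$ if each such pair is separated w.h.p.\ \cite{hartigan,cd}.

Eldridge et al.~\cite{ebw} introduced a stronger, uniform criterion. Let $\hat m(i,j)$ be the minimum of $f$ over the smallest cluster containing $\a_i$ and $\a_j$. The \emph{merge distortion} of the SON tree is
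\[
\max_{1\le i,j\le n}|\hat m(i,j)-m(\a_i,\a_j)|.
\]
The main theorem of the paper is as follows.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $L_n\to\infty$. For any sequence $p_n\ge1$, the following are equivalent.
\begin{enumerate}[(i)]
\item $p_n\to\infty$ and $\liminf\kappa n^{1/p_n}/\log n\ge1$.
\item For every $f\in\mathcal F$, the merge distortion of the SON tree tends to $0$ in probability.
\item For every $f\in\mathcal F$, the SON tree is Hartigan consistent.
\end{enumerate}
\end{theorem}

When the exponent is too large, shallow valleys are lost first. The next theorem gives the critical depth for each individual density.

\begin{theorem}\label{thm:depth}
Suppose $\theta_n\to\theta\in[0,1)$. Let $A\ne A'$ be components of $F_u$, each containing a point where $f>u$, and let $m$ be the merge height of a point of $A$ and a point of $A'$. If $m<\theta u$, then w.h.p.\ the SON tree separates $A$ and $A'$. If $m>\theta u$, then w.h.p.\ it does not.
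\end{theorem}

For instance, $p_n=(1-\eps)\log n/\log\log n$ satisfies \eqref{eq:window} for $0<\eps<1$. In contrast, $p_n=(1+\eps)\log n/\log\log n$ gives $\theta=0$. If $f$ is everywhere positive, each pair $A,A'$ as in Theorem~\ref{thm:depth} then fails to be separated w.h.p.

\subsection{Recovery of a mixture of Gaussians in $\R^d$}

Theorems~\ref{thm:level} and~\ref{thm:main} apply to Gaussian mixtures with arbitrary weights and nonsingular covariances. Under \eqref{eq:window}, two strict local maxima of the density are resolved however shallow the valley between them.

For comparison with \cite{jvz,jtv}, we also consider recovery of all the Gaussians with one value of $\lambda$. Let $f$ be a mixture of the laws $N(\bmu_k,I)$, $k=1,\ldots,K$. Let $w$ be the smallest weight and $\Delta$ the smallest distance between two means. Fix $\tau>0$ and call $B(\bmu_k,\tau)$ the $k$th \emph{core}. The mixture is \emph{recovered} if, for some deterministic sequence of values of $\lambda$, w.h.p.\ the samples in each core lie in one cluster and these $K$ clusters are distinct.

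\begin{theorem}\label{thm:gauss}
The mixture is recovered in each of the following cases.
\begin{enumerate}[(a)]
\item Condition \eqref{eq:window} holds and $\Delta>2\sqrt{\tau^2+2\log(1/w)}$.
\item The exponent $p>1$ is fixed and
\[
\Delta\ge C_0+\sqrt{\Big(8+\frac{12d}{p-1}\Big)\log\frac1w},
\]
where $C_0$ depends only on $d$, $p$ and $\tau$.
\end{enumerate}
\end{theorem}

Part (b) with $p=2$ gives, for basepoint coordinates, the higher-dimensional recovery conjectured in \cite{jtv}.

\medskip
\noindent{\bf Remark.} Without re-embedding, the guarantee of \cite{jvz} requires $\Delta$ of order $1/w$, and this order can be necessary. Take two Gaussians of weight $(1-w)/2$ at distance $\Delta$ and a remote third one of weight $w\le1/3$. The first two cores contain at least $cn$ samples w.h.p., with $c=c(d,\tau)>0$. By Theorem~\ref{thm:son}(a), keeping them apart forces $n\lambda\le(\Delta+2\tau)/c$. By Theorem~\ref{thm:son}(b), the cluster $I$ of the third core then has at most $2wn$ points, provided that core is far enough away. Its diameter is at least $\tau$, and it is at most $2\lambda|I|$ by \cite[Theorem 1(a)]{jvz}. Hence $\Delta+2\tau\ge c\tau/(4w)$.

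\section{Conclusion and future directions}
\label{sec:conc}

After a leapfrog re-embedding, the solution path of one unweighted convex program converges to the density cluster tree, and \eqref{eq:window} describes exactly the exponents for which this always happens.

Several questions remain. First, our results are asymptotic in $n$ for fixed $d$ and $f$. We give no rate for the merge distortion, and we have not tested the method numerically. A rate would require estimates for percolation near its critical point. Second, our proofs do not cover the multidimensional scaling step of \cite{jtv}, which performed better than basepoints in the experiments mentioned there. Third, since the leading order of the transition does not depend on $d$, one may hope that the same exponents work for data on a manifold of unknown dimension.

\appendix

\section{Tools from continuum percolation}
\label{app:perc}

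Let $H$ be a Poisson process of intensity $\rho$ on $\R^d$, and let $G_M:=G(H\cap[0,M]^d;1)$. All diameters are Euclidean. We use two published facts.
\begin{enumerate}[(P1)]
\item If $\omega\rho<\kappa$, the probability that $G_M$ has a component of diameter at least $M/6$ tends to $0$ as $M\to\infty$. This follows from the exponential decay of subcritical component sizes \cite[Chapter 10]{penrose}.
\item If $\omega\rho>\kappa$, there is $c>0$ such that the following holds for all large $M$ with probability at least $1-e^{-cM}$. The graph $G_M$ has exactly one component of diameter at least $M/6$, and that component has diameter at least $M/2$. This is a case of the theorem of Penrose and Pisztora on the unique crossing component \cite{pp}; see also \cite[Chapter 10]{penrose}.
\end{enumerate}

The next lemma transfers such facts to the samples.

\begin{lemma}\label{lem:couple}
Let $t\ne v$ be positive. The samples can be coupled with a Poisson process $H$ of intensity $nt$ on $\R^d$ so that the following holds w.h.p. If $t<v$, every point of $H\cap F_v$ is a sample. If $t>v$, every sample in $\{f\le v\}$ belongs to $H$.
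\end{lemma}

\begin{proof}
Extend the samples to an infinite i.i.d.\ sequence. Its first $N$ terms, for an independent Poisson variable $N$ of mean $nt/v$, form a Poisson process of intensity $ntf/v$. If $t<v$, then $N\le n$ w.h.p. Thin this process to intensity $nt$ on $F_v$, and replace it by an independent process elsewhere. If $t>v$, then $N\ge n$ w.h.p. Keep its points in $\{f\le v\}$, and add an independent process to bring the intensity up to $nt$ everywhere.
\end{proof}

Given $r=r_n(t)$ and $M\ge6$, tile $\R^d$ by half-open cubes of side $Mr$, called \emph{blocks}. For a block $Q$, let $Q^+$ be the concentric closed cube of side $3Mr$. A \emph{$*$-path} is a sequence of distinct blocks in which consecutive blocks have intersecting closures. The block arguments below are of a standard type; compare \cite{kesten,ap}.

\begin{lemma}\label{lem:peierls}
There is $q=q(d)>0$ with the following property. Let $H$ be a Poisson process. Suppose each block $Q$ is declared bad with probability at most $q$, by a rule depending only on $H\cap Q^+$. Then w.h.p.\ every $*$-path of $N\ge\log^2n$ blocks starting in a given bounded set has fewer than $N/2$ bad blocks.
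\end{lemma}

\begin{proof}
Blocks whose lattice indices agree modulo $3$ in every coordinate are independent. So any $N/2$ blocks include at least $N/(2\cdot3^d)$ independent ones. A given $*$-path therefore violates the claim with probability at most $2^Nq^{N/(2\cdot3^d)}$. There are $O(n)3^{dN}$ such $*$-paths. If $q^{1/(2\cdot3^d)}=1/(4\cdot3^d)$, the union bound gives $\sum_{N\ge\log^2n}O(n)2^{-N}\to0$.
\end{proof}

Now let $H$ have intensity $nt'$ with $t'>t$. After rescaling lengths by $1/r$, its intensity is $\rho=\kappa t'/(\omega t)$, which is supercritical. Call a block $Q$ \emph{open} if
\begin{enumerate}
\item $G(H\cap Q;r)$ has a component of diameter at least $Mr/2$;
\item $G(H\cap Q^+;r)$ has exactly one component of diameter at least $Mr/2$;
\item $Q^+$ contains at most $2\rho(3M)^d$ points of $H$.
\end{enumerate}
By (P2) and the Poisson tail bound, for all large $M$,
\begin{equation}
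\mathbb P[Q\text{ is not open}]\le e^{-cM},\qquad c=c(d,t'/t)>0.
\label{eq:open}
\end{equation}
In each open block choose a point of a component as in item 1, and call it the \emph{hub}. If open blocks $Q,Q'$ share a face, then $Q'\subset Q^+$, so their hubs $\z,\z'$ both lie in the component of item 2. Provided that $H\cap Q^+$ consists of samples, item 3 gives
\begin{equation}
\LF(\z,\z')\le2\rho(3M)^dr^p.
\label{eq:hubs}
\end{equation}

\section{Proof of the lower bound (Theorem~\ref{thm:lower})}
\label{app:lower}

\begin{proof}[Proof of (a)]
Put $r=r_n(t)$. By Lemma~\ref{lem:couple}, there is a Poisson process $H$ of intensity $n(s+t)/2$ that w.h.p.\ contains all samples in $\{f\le s\}$. Call a block $Q$ bad if $G(H\cap Q^+;r)$ has a component of diameter at least $Mr/2$. By (P1), we can fix $M\ge6$, depending only on $d$ and $t/s$, so that Lemma~\ref{lem:peierls} applies. We assume its conclusion for the $\delta$-neighborhood of $S$, and we take $n$ so large that $3\sqrt d\,Mr<\delta$.

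Consider a path as in the statement, oriented to end outside $B(\v,2\delta)$. If the hop through $\v$ is longer than $\delta$, it alone costs at least $\delta^p\ge\delta r^{p-1}$. Otherwise let $\z_0$ be the end of this hop, and let $\z_0,\ldots,\z_k$ be the continuation of the path up to its first vertex outside the ball. Then $\z_0,\ldots,\z_{k-1}\in H$ and $\norm{\z_k-\z_0}\ge\delta$. Let $\Gamma$ be the curve of this subpath.

The blocks met by $\Gamma$ include a $*$-path from the block of $\z_0$ to that of $\z_k$. It has $N\ge\delta/(\sqrt d\,Mr)$ blocks. For large $n$ we have $N\ge\log^2n$, so more than $N/2$ of these blocks are not bad.

Call a hop \emph{long} if its length exceeds $r$. We claim that if $\Gamma$ meets a block $Q$ that is not bad, then a long hop of $\Gamma$ meets $Q^+$. Indeed, $\Gamma$ is not contained in $Q^+$, so it has a subarc inside $Q^+$ joining $Q$ to the boundary of $Q^+$. The ends of this subarc are at least $Mr$ apart. If no long hop meets $Q^+$, the vertices on the subarc other than $\z_k$ form a connected subgraph of $G(H\cap Q^+;r)$ of diameter at least $(M-3)r\ge Mr/2$. This would make $Q$ bad.

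A segment of length at most $r$ meets at most $4^d$ of the cubes $Q^+$. So a long hop of length $e$ meets at most $2\cdot4^de/r$ of them. By the claim, the long hops have total length at least
\[
\frac{Nr}{4^{d+1}}\ge c\delta,\qquad c:=\frac1{4^{d+1}\sqrt d\,M}.
\]
A long hop of length $e$ costs $e^p\ge er^{p-1}$. Summing over the long hops proves (a).
\end{proof}

\begin{proof}[Proof of (b)]
Let $s'=(s+t)/2$, and choose $\delta$ so that $f$ varies by at most $s'-s$ over distances at most $2\delta$. Since $\y\notin A_s(\x)$, the curve of any path from $\x$ to $\y$ leaves $F_s$. It therefore contains a point $\v$ with $f(\v)=s$. On $B(\v,2\delta)$ we have $f\le s'<t$, so $\x$ is outside this ball. Apply (a) with the levels $s'<t$ and $S=F_s$.
\end{proof}

\section{Proof of the upper bound (Theorem~\ref{thm:upper})}
\label{app:upper}

Let $h_n:=n^{-1/d}\log^3n$. We first construct long routes made of hops of length at most $r_n(t)$. We then show that every sample can reach a nearby route in a few hops of length at most $R_n(u)$.

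\begin{lemma}\label{lem:route}
Let $0<t<u$, and let $f>u$ on a compact set $S$. There is $C=C(d,u/t)$ such that w.h.p., for every axis-parallel segment $[\v,\v']\subset S$, there are samples $\z\in B(\v,h_n/2)$ and $\z'\in B(\v',h_n/2)$ with
\[
\LF(\z,\z')\le C(1+\norm{\v-\v'})\,\ell_n(t).
\]
\end{lemma}

\begin{proof}
Put $r=r_n(t)$. Take $H$ of intensity $n(t+u)/2$ such that w.h.p.\ $H\cap F_u$ consists of samples. Call a block bad if it is not open. By \eqref{eq:open}, we can fix $M=M(d,u/t)$ so that Lemma~\ref{lem:peierls} applies, and we assume its conclusion for a bounded neighborhood of $S$.

The segment is covered by a row of $N\le2+\norm{\v-\v'}/(Mr)$ blocks. Stack $J=\lceil\log^2n\rceil$ such rows in a second coordinate direction to get an $N\times J$ array. A \emph{crossing} is a sequence of open blocks from the first column to the last in which consecutive blocks share a face.

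There are at least $J/2$ disjoint crossings. Otherwise, by Menger's theorem, some set of fewer than $J/2$ open blocks meets every crossing. By planar duality, this set together with the bad blocks contains a $*$-path from the bottom row to the top row. More than half of the first $J$ blocks of that $*$-path are bad, contrary to Lemma~\ref{lem:peierls}.

The array has $NJ$ blocks, so some crossing has at most $2N$ blocks. Let $\z,\z'$ be its first and last hubs. They lie within $O(rJ)=o(h_n)$ of $\v,\v'$. For large $n$, every cube $Q^+$ of the array lies in $F_u$. Thus \eqref{eq:hubs} gives $\LF(\z,\z')\le4N\rho(3M)^dr^p$. Finally, $Nr\le1+\norm{\v-\v'}$ once $r\le1/2$.
\end{proof}

The next lemma is a local form of the connectivity threshold for random geometric graphs \cite[Chapter 13]{penrose}. We include a proof because we need to count the hops.

\begin{lemma}\label{lem:access}
Let $f>u>0$ on a compact set $S$. Then w.h.p.\ all samples $\x,\y\in S$ with $\norm{\x-\y}\le h_n$ satisfy $\LF(\x,\y)\le(\log n)^{4d}R_n(u)^p$.
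\end{lemma}

\begin{proof}
Put $R=R_n(u)$ and $G=G(\{\a_1,\ldots,\a_n\};R)$. Choose $u'>u$ with $f\ge u'$ on a neighborhood of $S$, and choose $\phi\in(u/u',1)$. A subset of this neighborhood of volume $V$ contains no sample with probability at most $e^{-nu'V}$.

Tile $\R^d$ by cubic \emph{cells} of side $\eps R$. Fix $\eps\le1/(2\sqrt d)$ so small that the cells contained in any open half-ball of radius $R$ fill at least a fraction $\phi$ of it. Samples in the same cell, or in cells sharing a face, are adjacent in $G$. There are $O(n)$ cells near $S$, and each is empty with probability at most $n^{-\alpha}$, where $\alpha=\eps^du'/(\omega u)$. Fix an integer $k>2/\alpha$, and put $D=4k\sqrt d$.

\emph{Step 1: there are no small components.} Suppose a component of $G$ meets $S$ and has diameter at most $DR$. Take its points with the smallest and largest first coordinates, which may coincide. The open half-ball of radius $R$ to the left of the former and the one to the right of the latter are disjoint and empty. Hence there is a family of empty cells of total volume at least $\phi\omega R^d$, all within distance $(D+1)R$ of one point of $S$. There are $O(n)$ such families of cells. Each is empty with probability at most $n^{-\phi u'/u}=o(1/n)$. So w.h.p.\ there is no such component.

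\emph{Step 2: there are few empty cells.} Let $J=2\lceil\log^3n\rceil+1$. A \emph{window} is a cube of $J^d$ cells whose central cell meets $S$. The probability that some window contains $k$ empty cells is at most $O(n)J^{dk}n^{-k\alpha}\to0$. Assume that every window has fewer.

A \emph{layer} of a window consists of the $J^{d-1}$ cells with a prescribed index in one coordinate. Call it \emph{full} if none of its cells is empty. In each direction, fewer than $k$ layers fail to be full. Since $d\ge2$ and layers in different directions intersect, all samples in the full layers of a window are connected in $G$ within that window.

\emph{Step 3: reaching a full layer.} Take the window centered at the cell of $\x$. Since $\eps R\log^3n/h_n\to\infty$, it contains the balls of radius $DR$ about both $\x$ and $\y$ for large $n$. By Step 1, some path in $G$ leads from $\x$ to a point at distance more than $DR/2$. Stop it at the first such point, so that it stays in the window. Along this path some coordinate changes by more than $2kR$, in steps of at most $R$. The absolute change therefore takes a value in each interval $[2iR,(2i+1)R]$, $0\le i<k$. Thus the path visits $k$ distinct parallel layers, and one of them is full. The same holds for $\y$.

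It follows that $\x$ and $\y$ are connected in $G$ within the window. A connecting path with the fewest hops visits each cell at most twice. So it has at most $2J^d\le(\log n)^{4d}$ hops, each of cost at most $R^p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first check that
\begin{equation}
(\log n)^{4d}R_n(u)^p=o(\ell_n(t)).
\label{eq:negligible}
\end{equation}
By hypothesis, $t/(u\theta_n)$ is eventually bounded by a constant less than $1$. So \eqref{eq:ratios} gives \eqref{eq:negligible} along those $n$ for which $p\ge\sqrt{\log n}$. For the remaining $n$,
\[
\left(\frac t{u\theta_n}\right)^{p/d}=n^{-1/d}\left(\frac{t\log n}{\kappa u}\right)^{p/d}\le n^{-1/d+o(1)},
\]
and \eqref{eq:negligible} follows again.

For (a), join $\x$ to $\y$ by $d$ axis-parallel segments inside the cube, and apply Lemma~\ref{lem:route} to each. This leaves $d+1$ gaps, each between two samples at distance at most $h_n$. Apply Lemma~\ref{lem:access} to a slightly larger cube on which $f>u$. By \eqref{eq:negligible}, the gaps cost $o(\ell_n(t))$ in total.

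For (b), choose $u'\in(t/\theta,u)$. Cover $F_u$ by finitely many open axis-parallel cubes on whose closures $f>u'$. W.h.p.\ any two of these cubes that intersect share a sample. Since $A_u(\x)$ is connected, $\x$ and $\y$ are linked by a chain of distinct cubes in which consecutive cubes intersect. Apply (a), with $u'$ in place of $u$, to each cube and add the bounds.
\end{proof}

\section{Derivation of the properties of the new coordinates}
\label{app:b}

\begin{lemma}\label{lem:mass}
Let $0<v<u$. There is $\beta>0$ such that w.h.p., for every $\x\in F_u$, the set $A_v(\x)$ contains at least $\beta n$ samples and at least $\beta L$ basepoints.
\end{lemma}

\begin{proof}
Cover $F_u$ by finitely many balls contained in $F_v$. Each $A_v(\x)$ contains one of them. Let $2\beta$ be the least probability of these balls, and apply the law of large numbers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:b}]
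Choose $v<u$ and $s',t'$ with $s<s'<t<t'<\theta v$. By Theorem~\ref{thm:upper}(b), w.h.p.\ any two samples in one component of $F_v$ are at leapfrog distance at most $C'\ell_n(t')$. Since $p\to\infty$, this is $o(\ell_n(t))$ by \eqref{eq:ratios}. Now (a) follows from \eqref{eq:lip}.

For (b), let $\a_k$ be one of the at least $\beta L$ basepoints in $A_v(\a_i)$. Then $\LF(\a_i,\a_k)\le C'\ell_n(t')$. Also $\a_k\in F_{s'}$ and $\a_j\notin A_s(\a_i)=A_s(\a_k)$. Thus $\LF(\a_j,\a_k)\ge c'\ell_n(s')$ by Theorem~\ref{thm:lower}(b). Keeping only these coordinates of \eqref{eq:b} gives
\[
\norm{\b_i-\b_j}\ge\sqrt\beta\,\big(c'\ell_n(s')-C'\ell_n(t')\big).
\]
By \eqref{eq:ratios}, the ratio of the right-hand side to $\ell_n(t)$ tends to infinity.
\end{proof}

\section{Derivation of the recovery theorems}
\label{app:recovery}

\subsection{Recovery at one level (proofs of Theorem~\ref{thm:level} and Corollary~\ref{cor:large})}

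\begin{proof}[Proof of Theorem~\ref{thm:level}]
Choose $v<u$ with $t<\theta v$, and apply Theorem~\ref{thm:b} with $v$ in place of $u$. Let $I=\{j:\a_j\in A_v(\a_i)\}$. Then $|I|\ge\beta n$ by Lemma~\ref{lem:mass}. For $j,k\in I$ and large $n$,
\[
\norm{\b_j-\b_k}\le\eps_n\ell_n(t)\le\lambda_n(t)|I|.
\]
If $\a_j\notin A_s(\a_i)$, then $\norm{\b_i-\b_j}\ge\ell_n(t)/\eps_n>2n\lambda_n(t)$. Both assertions now follow from Theorem~\ref{thm:son}.
\end{proof}

Under \eqref{eq:window}, we may apply Theorem~\ref{thm:level} at finitely many levels at once. Since $f$ is bounded, for each $\eta>0$ the following event holds w.h.p.
\begin{quote}
$(E_\eta)$: For all integers $k\ge1$ and all $\a_i\in F_{(k+1)\eta}$, the cluster of $\a_i$ at $\lambda_n((k+\frac12)\eta)$ contains all samples in $A_{(k+1)\eta}(\a_i)$ and is contained in $A_{k\eta}(\a_i)$.
\end{quote}

\begin{proof}[Proof of Corollary~\ref{cor:large}]
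The set $F_t$ is a compact $C^1$ manifold with boundary. So it has finitely many components, and the interior $A^k\cap\{f>t\}$ of each is connected. Fix a point $\x_k$ in this interior. As $u\downarrow t$, the sets $A_u(\x_k)$ increase to the interior of $A^k$. As $s\uparrow t$, the sets $A_s(\x_k)$ decrease to $A^k$, because a nested intersection of compact connected sets is connected.

Choose $s<t<u<\min_kf(\x_k)$ so that the $A_s(\x_k)$ are distinct and
\[
Z:=F_s\setminus\bigcup_kA_u(\x_k)
\]
has probability less than $\eps/2$. W.h.p.\ $Z$ contains at most $\eps n$ samples, and each $A_u(\x_k)$ contains a sample. Theorem~\ref{thm:level} gives $K$ distinct clusters that agree with the $A^k$ outside $Z$. Any other cluster contained in $F_s$ is contained in $Z$.

It remains to bound a cluster on which the minimum of $f$ is below $s$. Choose $\eta\le(t-s)/2$ so small that $f(\a_1)$ falls in any given interval of length $2\eta$ with probability less than $\eps/2$. Let the minimum lie in $[(k-1)\eta,k\eta)$. Then $(k+\frac12)\eta<t$, so the cluster is contained in a cluster at $\lambda_n((k+\frac12)\eta)$. By $(E_\eta)$, it contains no point of $F_{(k+1)\eta}$. Hence it lies in $\{(k-1)\eta\le f<(k+1)\eta\}$. There are finitely many such sets, and w.h.p.\ each contains at most $\eps n$ samples.
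\end{proof}

\subsection{Large exponents (proof of Theorem~\ref{thm:depth})}

The hypothesis on $\theta_n$ implies that $p\ge\log n/(2\log\log n)$ for large $n$. If $m<\theta u$, choose $m<s<t<\theta u$. Then $A$ and $A'$ lie in different components of $F_s$, and Theorem~\ref{thm:level} shows that they are separated w.h.p.

Now suppose $m>\theta u$. Choose $u<u_1<u_2$ and $t$ with $\theta u_2<t<m$, and put
\[
R:=R_n(u_2),\qquad \lambda:=(\log n)^{4d}\,\ell_n(t)/n.
\]
We show that w.h.p., at this $\lambda$, a sample of $A$ shares a cluster with a sample of $A'$, while the samples of $A$ do not all share a cluster. The smallest cluster containing all samples of $A$ then occurs at a larger $\lambda$. By Theorem~\ref{thm:son}(c) it contains a sample of $A'$, so $A$ and $A'$ are not separated.

\emph{Step 1: a cluster crosses the valley.} Take $\v\in A$ and $\v'\in A'$ at which $f>u$. They are interior points of $A$ and $A'$. Choose $t<t'<u'<m$. The points $\v,\v'$ lie in one component of the open set $\{f>u'\}$, so they are joined in it by a polygonal line $\Gamma$ with axis-parallel sides. Let $S\subset A$ be a small closed axis-parallel cube centered at $\v$.

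Take $H$ of intensity $nt'$ such that w.h.p.\ $H\cap F_{u'}$ consists of samples. Use blocks with $r=r_n(t)$ and $M=\lceil\log^2n\rceil$, and consider those that meet $\Gamma\cup S$. For large $n$ their cubes $Q^+$ lie in $F_{u'}$. By \eqref{eq:open}, w.h.p.\ all of them are open. There are at least $cn/M^d$ of them, for some $c>0$, and any two are linked by $O(1/(Mr))$ of them with consecutive blocks sharing a face.

By \eqref{eq:hubs}, their hubs have pairwise leapfrog distances $O(M^{d-1})\ell_n(t)$. Since $M^{2d-1}=o((\log n)^{4d})$, inequality \eqref{eq:lip} and Theorem~\ref{thm:son}(a) put all these hubs in one cluster. For large $n$, the hubs of the blocks containing $\v$ and $\v'$ lie in $A$ and $A'$.

\emph{Step 2: $A$ contains an isolated sample.} Follow a ray from $\v$ until just before $f$ first reaches $u$. This yields an open ball $U\subset A$ on which $u<f<u_1$. Let $U'$ be the concentric ball of half the radius. Fix $\eps>0$ with $\gamma:=(1+\eps)^{d+1}u_1/u_2<1$, and place order $n/\log n$ disjoint balls of radius $(1+\eps)R$ in $U'$.

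Extend the samples to an infinite sequence. Let $P_1$ consist of its first $N_1$ terms and $P_2$ of the next $N_2$ terms, where $N_1,N_2$ are independent Poisson variables of means $n/2$ and $(\frac12+\eps)n$. These are independent Poisson processes, and $N_1\le n\le N_1+N_2$ w.h.p.

For each of the small balls, consider the event that $P_1$ has a point within $\eps R$ of its center and $P_1\cup P_2$ has no other point in the ball. These events are independent, and each has probability at least
\[
\frac n2\,u\,\omega(\eps R)^d\exp\big(-(1+\eps)^{d+1}nu_1\omega R^d\big)=\frac{\eps^du}{2u_2}\,n^{-\gamma}\log n.
\]
Since $\gamma<1$, w.h.p.\ one of them occurs. So some sample $\a_i\in U'$ has no other sample within distance $R$.

\emph{Step 3: the basepoints detect this sample.} Put $\delta_n=n^{-1/d}\log n$. W.h.p.\ every open ball of radius $\delta_n$ in $U$ contains a sample, and every ball of radius $2\delta_n$ centered in $U$ contains at most $(\log n)^{d+1}$ samples. Both statements follow from binomial tail bounds and a union bound over a grid of $O(n)$ centers, since the expected counts are of order $(\log n)^d$ and $d\ge2$.

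Suppose $\a_j$ is the second vertex of an optimal path from $\a_i$ to another sample. The open ball with diameter $[\a_i,\a_j]$ contains no sample. Indeed, a sample $\z$ in it would satisfy
\[
\norm{\a_i-\z}^2+\norm{\z-\a_j}^2<\norm{\a_i-\a_j}^2,
\]
and would give a cheaper path because $p\ge2$. If $\norm{\a_i-\a_j}>2\delta_n$, this empty ball would contain a ball of radius $\delta_n$ tangent to it at $\a_i$, and hence inside $U$. Therefore $\norm{\a_i-\a_j}\le2\delta_n$. In particular $\a_j\in A$, and there are at most $(\log n)^{d+1}$ possibilities for $j$.

By the pigeonhole principle, one such $\a_j$ is the second vertex of optimal paths from $\a_i$ to at least $(L-1)/(\log n)^{d+1}$ basepoints $\a_k$. For each of them,
\[
\LF(\a_i,\a_k)-\LF(\a_j,\a_k)=\norm{\a_i-\a_j}^p\ge R^p.
\]
Hence $\norm{\b_i-\b_j}\ge R^p/(\log n)^d$ for large $n$.

Finally, $t/(u_2\theta_n)$ eventually exceeds a constant greater than $1$, and $p\ge\log n/(2\log\log n)$. By \eqref{eq:ratios}, the ratio $R^p/\ell_n(t)$ grows faster than every power of $\log n$. Thus $\norm{\b_i-\b_j}>2n\lambda$, and the samples $\a_i,\a_j\in A$ are in different clusters. \qed

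\subsection{The exact condition (proof of Theorem~\ref{thm:main})}

\begin{proof}[(i) implies (ii)]
Fix $\eta>0$, and choose $\delta$ so that $f$ varies by less than $\eta/2$ over distances at most $\delta$. W.h.p.\ $(E_\eta)$ holds and, by compactness, every ball of radius $\delta$ centered in $F_\eta$ contains a sample. Fix $i,j$ and write $m=m(\a_i,\a_j)$.

We first show that $\hat m(i,j)\ge m-2\eta$. We may assume $m>2\eta$. Take $k\ge1$ with $(k+1)\eta<m\le(k+2)\eta$. By $(E_\eta)$, some cluster contains $\a_i$ and $\a_j$ and lies in $F_{k\eta}$. So $\hat m(i,j)\ge k\eta\ge m-2\eta$.

Next we show that $\hat m(i,j)\le m+3\eta$. Now take $k\ge1$ with $(k-1)\eta\le m<k\eta$. It suffices to prove $\hat m(i,j)<(k+2)\eta$, which is clear if $f(\a_i)<(k+2)\eta$. Otherwise, let $I$ be the cluster of $\a_i$ at $\lambda_n((k+\frac12)\eta)$. By $(E_\eta)$ it omits $\a_j$. So it is contained in every cluster that contains both $\a_i$ and $\a_j$.

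Follow a ray from $\a_i$ to the first point $\y$ with $f(\y)=(k+\frac32)\eta$. The ball $B(\y,\delta)$ lies in $A_{(k+1)\eta}(\a_i)$ and contains a sample. That sample belongs to $I$ and has density less than $(k+2)\eta$, as required. Hence the merge distortion is at most $3\eta$ w.h.p.
\end{proof}

\begin{proof}[(ii) implies (iii)]
This implication is due to Eldridge et al.~\cite{ebw}, and we recall the argument. Distinct components $A,A'$ of $F_u$ have merge height $m<u$, since $\bigcap_{0<s<u}A_s(\x)=A_u(\x)$. Suppose the merge distortion is less than $(u-m)/2$. The clusters containing a given sample of $A$ form a chain. So the smallest cluster containing all samples of $A$ is also the smallest containing some pair of them, and $f>(u+m)/2$ on it. The same holds for $A'$. If these two clusters intersected, one would contain the other. This would give $\hat m(i,j)>(u+m)/2$ for some $\a_i\in A$ and $\a_j\in A'$, a contradiction.
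\end{proof}

\begin{proof}[(iii) implies (i)]
If (i) fails, then along a subsequence either $\theta_n\to\theta<1$ or $p_n\le P$ for a constant $P$.

In the first case, let $f$ be the equal mixture of $N(\bmu,I)$ and $N(-\bmu,I)$ with $\norm{\bmu}>1$. It has two modes, whose merge height is $f(\bm0)$. As $\norm{\bmu}\downarrow1$, we have $f(\bm0)/\max f\to1$. Choose $\bmu$ so that this ratio exceeds $\theta$, and choose $u\in(f(\bm0),\max f)$. By Theorem~\ref{thm:depth}, (iii) fails.

In the second case, let $S=[0,1]^d$ and let $T$ be a large constant. Take a continuous, compactly supported $g_0$ with values in $[0,\frac13]$, equal to $\frac13$ on $S$, and with integral less than $\frac12$. Take continuous $g_1,g_2$ with values in $[0,\frac23]$, disjoint compact supports and total integral less than $\frac12$, such that
\begin{itemize}
\item $g_1=\frac23$ near a segment from the interior of $S$ to a point at distance $3T$ from $S$;
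\item $g_2=\frac23$ near an interior point of $S$.
\end{itemize}
Let $f=\max(g_0,g_1,g_2)+g_3$, where the continuous function $g_3$ has values in $[0,\frac13]$, is compactly supported away from the others, and supplies the missing mass. Then $f\in\mathcal F$ and $f\le1$. The segment and the point lie in distinct components $A,A'$ of $F_{1/2}$.

W.h.p.\ $S$ contains at least $n/4$ samples and $L/4$ basepoints. W.h.p.\ there are also a sample in $A'\cap S$, a sample $\a_i\in A\cap S$, and a sample $\a_j\in A$ at distance more than $2T$ from $S$.

Write $\ell=\ell_n(1/8)$. Since $\theta_n\to\infty$, Theorem~\ref{thm:upper}(a) applies with $\theta=1$ and $u=1/4$. It bounds all leapfrog distances between samples in $S$ by $2C\ell$. Hence these samples share a cluster at $\lambda=8C\ell/n$.

Next apply Theorem~\ref{thm:lower}(a) with $s=1$, $t=2$ and $\delta=T$. For each basepoint $\a_k\in S$, taking $\v=\a_k$ gives $\LF(\a_j,\a_k)\ge cT\ell_n(2)\ge cT16^{-P/d}\ell$. Therefore
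\[
\norm{\b_i-\b_j}\ge\tfrac12\big(cT16^{-P/d}-2C\big)\ell.
\]
The constants $c$ and $C$ depend only on $d$, so we may choose $T$ to make this exceed $2n\lambda=16C\ell$. At this $\lambda$, the cluster of $\a_i$ contains a sample of $A'$ but omits $\a_j\in A$. By Theorem~\ref{thm:son}(c), $A$ and $A'$ are not separated, and (iii) fails.
\end{proof}

\subsection{Mixtures of Gaussians (proof of Theorem~\ref{thm:gauss})}

Let $\Sigma_k$ be the sphere of radius $\Delta/2$ about $\bmu_k$. Each of its points is at distance at least $\Delta/2$ from every mean. If $\Delta>2\tau$, it separates the $k$th core from the other cores.

\begin{proof}[Proof of (a)]
On each core, $f\ge u:=w(2\pi)^{-d/2}e^{-\tau^2/2}$. On each $\Sigma_k$, $f\le s_0:=(2\pi)^{-d/2}e^{-\Delta^2/8}$. The hypothesis says that $s_0<u$. Choose $s_0<s<t<u$. Each core lies in one component of $F_u$, and different cores lie in different components of $F_s$. Theorem~\ref{thm:level} gives recovery at $\lambda_n(t)$.
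\end{proof}

\begin{proof}[Proof of (b)]
Put $\gamma=(p-1)/d$, and assume $\Delta>2\tau+4$. All constants below are positive and depend only on $d,p,\tau$.

On the cube of side $2\tau$ centered at $\bmu_k$ we have $f>c_0w$. Apply Theorem~\ref{thm:upper}(a) with $\theta=1$, $u=c_0w$ and $t=u/2$. W.h.p.\ it bounds the leapfrog distances within each core by $C_1(nw)^{-\gamma}$. Also, w.h.p.\ each core contains at least $c_1wn$ samples and $c_1wL$ basepoints. By \eqref{eq:lip} and Theorem~\ref{thm:son}(a), each core lies in one cluster at
\[
\lambda=\frac{C_1(nw)^{-\gamma}}{c_1wn}.
\]

The curve of a path from the $k$th core to another core contains a point $\v\in\Sigma_k$. The ball $B(\v,2)$ avoids the cores, and on it $f\le s:=e^{-(\Delta-4)^2/8}$. By Theorem~\ref{thm:lower}(a) with $t=2s$ and $\delta=1$, w.h.p.\ every such path costs at least $c_2(ns)^{-\gamma}$. Let $\a_i,\a_j$ lie in different cores. Using the basepoints in the core of $\a_i$, we obtain
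\[
\norm{\b_i-\b_j}\ge\sqrt{c_1w}\;n^{-\gamma}\big(c_2s^{-\gamma}-C_1w^{-\gamma}\big).
\]
This exceeds $2n\lambda$ if $s^{-\gamma}\ge C_2w^{-\gamma-3/2}$ for a suitable $C_2\ge1$, that is, if
\[
(\Delta-4)^2\ge\Big(8+\frac{12}\gamma\Big)\log\frac1w+\frac8\gamma\log C_2 .
\]
The hypothesis guarantees this when $C_0=2\tau+5+\sqrt{(8/\gamma)\log C_2}$. Theorem~\ref{thm:son}(b) then shows that the $K$ clusters are distinct.
\end{proof}

\end{document}
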